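# The Price of Absolute Expediency

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning rule is absolutely expedient if, conditional on any history and in any environment, its expected payoff does not fall in the next round. We determine how well such rules can learn when payoff vectors are i.i.d., lie in a known bounded range and are fully observed. With two actions the property costs nothing at a single sample size fixed in advance. It is costly when one rule has to serve all sample sizes. We find the best exponential rate at which the probability of choosing the worse action can vanish, given a minimal distance between the means. For small distances this rate tends to 3/4 of the unconstrained rate. If one rule also has to serve all distances, the best limiting fraction is 1/2. For any fixed number $K$ of possibly dependent actions with payoffs in $[0,1]$, the best asymptotic guarantee on regret after $n$ observations is $(1-1/K)\sqrt{2\log\log n/n}$. Each bound is attained by an explicit rule.

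*Keywords:* absolute expediency, foregone payoffs, fictitious play, selection procedure, error exponent, minimax regret, iterated logarithm.

*JEL classification numbers:* D83, D81, C44.

## 1 Introduction

How much learning does a decision maker give up if she insists that, whatever she has seen so far, she expects to do at least as well tomorrow as today? This requirement is called *absolute expediency* (Lakshmivarahan and Thathachar, 1973, Börgers et al., 2004). Its appeal is that it involves no prior, no horizon and no loss function. We compute its cost in a stationary decision problem in which foregone payoffs are observed.

Our starting point is Schlag (2007). For two actions he shows that one rule, binomial fictitious play, minimizes maximal risk at every sample size. It minimizes maximal regret, which is about $0.17/\sqrt n$. For every $d$, it also minimizes the maximal probability of choosing the worse action when the means are at least $d$ apart. The rule improves from round to round in ex-ante terms but is not absolutely expedient. His Corollary 4 shows that absolute expediency conflicts with exact minimax regret. It does not say how large the conflict is, so it leaves room for an absolutely expedient rule that is almost as good.

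We show that there is no such rule, however much memory is allowed, and we find the best that can be done.

Consider first the probability of choosing the worse of two actions. The *efficiency* of a rule is the exponential rate at which this probability vanishes, divided by the rate under binomial fictitious play. For each $d\in(0,1)$ we derive the largest efficiency of an absolutely expedient rule. It is at most $3/4$ and tends to $3/4$ as $d\to0$. The rule that attains it depends on $d$.

A single absolutely expedient rule cannot have limiting efficiency above $1/2$ as $d\to0$. We construct a *record rule* that attains $1/2$. Among all absolutely expedient rules that do so, it has the best rate at every $d$. Up to subexponential factors, the maximal error probabilities of binomial fictitious play and of the record rule are respectively
$$\left(\sqrt{1-d^2}\right)^n\qquad\text{and}\qquad\left(\frac{1+\sqrt{1-d^2}}2\right)^n .$$

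In terms of regret the price is an unbounded factor. Let the distance between the means be any fixed fraction below one of $\sqrt{2\log\log n/n}$. Binomial fictitious play then finds the better action with probability tending to one. In the worst case an absolutely expedient rule does asymptotically no better than before it saw any data, except on a set of sample sizes of logarithmic density zero. This yields the sharp regret constant for two actions, again attained by the record rule. With a different rule we obtain the sharp constant for any fixed number of dependent actions.

Earlier work on absolute expediency mainly characterizes rules or studies given ones. Börgers et al. (2004) relate such rules to the replicator dynamics. Oyarzun and Ruf (2014) give conditions for convergence to a best action. Lamberton and Pagès (2008) obtain rates for one classical scheme. We know of no earlier determination of the best error exponent, or of the best asymptotic regret, over all absolutely expedient rules in our setting.

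Several of our tools come from sequential testing. Our two-action rules forecast a final verdict under the hypothesis that the actions are equally good. Tracking such a forecast goes back to Lan et al. (1982). Koning and van Meer (2025) use it to show that anytime validity of a test is free at a given sample size. Our result for a given sample size is their observation, combined with the randomization technique used by Schlag (2007).

The iterated logarithm arises for the same reason as in Farrell (1964), and we use a mixture of likelihood ratios in the manner of Robbins (1970). Corenflos (2026) finds an iterated logarithm price for e-processes. Forré (2026) studies the type II error exponent of test supermartingales at a fixed level. In our problem one bounded martingale has to make errors in two opposite directions exponentially small at all times. This is the source of the fractions $3/4$ and $1/2$.

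Section 2 contains the model. Section 3 represents absolutely expedient rules as forecasts and defines two of them. Section 4 contains the main results. Section 5 treats more actions and Section 6 concludes. The appendix proves an estimate for random walks.

## 2 Two Actions

Two actions yield a payoff vector in $[0,1]^2$ drawn from an unknown distribution $P$. The two payoffs may be dependent. Let $\mu_i$ be the mean of action $i$ and let $\Delta=\Delta(P)=\mu_1-\mu_2$. The decision maker observes independent draws $y^{1,n}=(y^1,\dots,y^n)$. A *rule* $\sigma$ is a sequence of measurable functions $\sigma_n(y^{1,n})\in[0,1]$, $n\ge0$, giving the probability of choosing action 1.

The rule is *absolutely expedient* if for all $n$, $y^{1,n}$ and $P$,
$$\Delta(P)\left[\int\sigma_{n+1}(y^{1,n},y)\,dP(y)-\sigma_n(y^{1,n})\right]\ge0. \tag{1}$$
The inequality is weak, so our impossibility results also cover the strict version. We condition on the entire history. For rules whose only state is the current mixed action, this is the same as conditioning on that mixed action, which is how the property is often phrased. For rules with more memory our proofs use conditioning on the history.

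**Remark 1** *Private randomization adds nothing. If (1) holds conditional on past payoffs and past coin tosses, then averaging over the tosses gives a rule that satisfies (1) and has the same ex-ante choice probabilities. Our impossibility results therefore also apply when only the payoff of the chosen action is observed.*

Let $e_n(\sigma,P)$ be the ex-ante probability of choosing the worse action after $n$ observations, set to zero if $\Delta=0$. For $d\in(0,1)$ define *maximal error* and *maximal regret* by
$$\bar e_n(\sigma,d)=\sup_{P:\,|\Delta|\ge d}e_n(\sigma,P),\qquad R_n(\sigma)=\sup_P|\Delta|\,e_n(\sigma,P)=\sup_d\, d\,\bar e_n(\sigma,d).$$
The *error exponent* is
$$\lambda(\sigma,d)=\liminf_{n\to\infty}-\frac1n\log\bar e_n(\sigma,d).$$

Throughout we write
$$d=\tanh\theta,\qquad g(a)=\log\cosh a,\qquad J(a)=a\tanh a-g(a).$$
Both $g(a)$ and $J(a)$ are positive for $a>0$ and equal $\frac12a^2(1+O(a^2))$ near zero.

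The smallest maximal error of any rule is the probability that a majority vote among $n$ independent signs with mean $d$ is negative, ties being split equally. Binomial fictitious play attains it for all $n$ and $d$ (Schlag, 2007, Proposition 2 and Section 4.4). The exponent of this binomial tail is $g(\theta)=-\frac12\log(1-d^2)$ (Chernoff, 1952). Accordingly we call $\lambda(\sigma,d)/g(\theta)$ the *efficiency* of $\sigma$ at $d$.

For $\delta\in[-1,1]$ let $P_\delta$ put probability $(1+\delta)/2$ on $(1,0)$ and the rest on $(0,1)$. We identify these two outcomes with the signs $+1$ and $-1$. Let $\mathsf P$ and $\mathsf E$ refer to an infinite sequence $\xi=(\xi_1,\xi_2,\dots)$ of independent fair signs, and put
$$S_n=\sum_{k\le n}\xi_k,\qquad L_n^\delta=\prod_{k\le n}(1+\delta\xi_k).$$
Then $L_n^{\tanh a}=\exp(aS_n-ng(a))$.

Let $\mathsf P_{n,\delta}$ be the measure with density $L_n^\delta$ with respect to $\mathsf P$. Under it the first $n$ signs have mean $\delta$ and later signs are fair. For $\delta=\tanh a\in(0,1)$, under $\mathsf P_{n,\delta}$,
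$$\log L_n^\delta\ \text{ has mean }\ nJ(a)\ge n\delta^2/2\ \text{ and variance }\ na^2(1-\delta^2)\le n\delta^2. \tag{2}$$
The first inequality is Pinsker's, and the second follows from $a\le\sinh a$.

## 3 Rules as Forecasts

### 3.1 Verdicts

A *verdict* is a measurable function $h$ from infinite sign sequences to $[0,1]$. It is *monotone* if it is nondecreasing in each sign, and *symmetric* if $h(-\xi)=1-h(\xi)$.

The *forecast* of $h$ is the following rule $\sigma^h$. Given $y^{1,n}$, draw independent signs, where sign $k$ has mean $y_1^k-y_2^k$ for $k\le n$ and mean zero for $k>n$. Then $\sigma_n^h(y^{1,n})$ is the expected value of $h$.

**Proposition 1** *(i) If $\sigma$ is absolutely expedient, then its restriction to sign histories is a $\mathsf P$-martingale. There is a verdict $h$ such that $E_{P_\delta}\sigma_n=\mathsf E[hL_n^\delta]$ for all $n$ and $\delta$.*

*(ii) If $h$ is monotone, then $\sigma^h$ is absolutely expedient and $E_P\sigma_n^h=\mathsf E[hL_n^{\Delta(P)}]$ for all $n$ and $P$. If $h$ is also symmetric, then for $\Delta\neq0$,*
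$$e_n(\sigma^h,P)=\mathsf E\big[(1-h)L_n^{|\Delta|}\big].$$
*This expression is at most $1/2$ and is nonincreasing in $|\Delta|$.*

**Proof.** Part (i). Apply (1) to a sign history $x$ and to $P_\delta$:
$$\delta\left[\tfrac{1+\delta}2\sigma_{n+1}(x,+1)+\tfrac{1-\delta}2\sigma_{n+1}(x,-1)-\sigma_n(x)\right]\ge0.$$
Letting $\delta\to0$ from both sides shows that the bracket vanishes at $\delta=0$. So $\sigma_n$ is a bounded martingale, and $\sigma_n=\mathsf E[h\mid\xi_1,\dots,\xi_n]$ for its limit $h$. Hence $E_{P_\delta}\sigma_n=\mathsf E[\sigma_nL_n^\delta]=\mathsf E[hL_n^\delta]$.

Part (ii). The expected value of $h$ is affine and nondecreasing in the mean of each sign. Thus $\sigma^h_{n+1}=\sigma_n^h+B_n\cdot(y_1^{n+1}-y_2^{n+1})$, where $B_n\ge0$ depends only on $y^{1,n}$. The left side of (1) is $B_n\Delta^2\ge0$.

Ex ante the signs have law $\mathsf P_{n,\Delta}$, which gives the formula for $E_P\sigma_n^h$. By monotonicity this quantity is nondecreasing in $\Delta$. Under symmetry its values at $\Delta$ and $-\Delta$ sum to one. The remaining claims follow. ■

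An unconstrained decision maker may use a different verdict at each sample size. An absolutely expedient one must use the same verdict at all of them.

Our verdicts have a common form. Take $U^+(\xi)\in[0,\infty]$ nondecreasing in each sign, and let $U^-(\xi)=U^+(-\xi)$. The verdict that *compares* $U^+$ with $U^-$ equals $1$ if $U^+>U^-$, equals $0$ if $U^+<U^-$, and equals $1/2$ otherwise. It is monotone and symmetric.

**Corollary 1** *(i) Given $d\in(0,1)$ and weights $w_n\ge0$, let $A^\pm=\sum_nw_nL_n^{\pm d}$. The minimum of $\sum_nw_n\bar e_n(\sigma,d)$ over absolutely expedient rules is $\frac12\mathsf E\min\{A^+,A^-\}$, which may be infinite.*

*(ii) For each $n$ there is an absolutely expedient rule that minimizes, among all rules, both $R_n$ and $\bar e_n(\cdot,d)$ for every $d$.*

**Proof.** Part (i). Consider $P_d$ and $P_{-d}$. By Proposition 1(i),
$$2\sum_nw_n\bar e_n(\sigma,d)\ge\mathsf E\big[(1-h)A^++hA^-\big]\ge\mathsf E\min\{A^+,A^-\}.$$
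By Proposition 1(ii), equality holds for the forecast of the verdict that compares $A^+$ with $A^-$.

Part (ii). Every rule satisfies
$$2\bar e_n(\sigma,d)\ge\mathsf E\big[(1-\sigma_n)L_n^d+\sigma_nL_n^{-d}\big]\ge\mathsf E\min\{L_n^d,L_n^{-d}\}.$$
The forecast of the majority among the first $n$ signs attains this bound for all $d$. It therefore also minimizes $R_n$. ■

So under definition (1), the conflict found by Schlag (2007) appears only when several sample sizes matter.

### 3.2 Two Strategies

The first strategy is tuned to a given $d$. Let $\alpha\in(0,1/2)$ and $\gamma>0$ solve
$$\frac{g(\alpha\theta)}\alpha=g\big((1-2\alpha)\theta\big)=\gamma. \tag{3}$$
There is exactly one solution, because as $\alpha$ runs through $(0,1/2)$ the first expression increases from zero and the second decreases to zero. The *tuned rule* $\sigma^d$ is the forecast of the verdict that compares
$$M^+=\sup_{n\ge0}(\theta S_n-\gamma n)\quad\text{with}\quad M^-=\sup_{n\ge0}(-\theta S_n-\gamma n).$$

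The second strategy has no parameter. Let
$$\Lambda(\delta)=\log(e/\delta)\,\big(1+\log\log(e/\delta)\big)^2,$$
which is decreasing on $(0,1]$. Let $\nu$ have density $1/(\delta\Lambda(\delta))$ on $(0,1]$. This is a probability measure, with distribution function $1/(1+\log\log(e/\delta))$. Put
$$W_n^\pm=\int L_n^{\pm\delta}\,d\nu(\delta),\qquad W^\pm=\sup_{n\ge0}W_n^\pm .$$
The *record rule* $\sigma^r$ is the forecast of the verdict that compares $W^+$ with $W^-$. One can read $W_n^+$ and $W_n^-$ as the evidence for action 1 and for action 2. Each action is chosen with the probability that it would end up holding the record for evidence if all future data were noise.

**Lemma 1** *(i) For $x\ge1$, $\mathsf P(W^\pm\ge x)\le1/x$ and $\mathsf P(\min\{W^+,W^-\}>x)\le1/x^2$.*

*(ii) For $\delta\in(0,1)$ and $s\in(0,1/2]$,*
$$W_n^+\ge\frac{s}{\Lambda(\delta/2)}\min\big\{L_n^\delta,(L_n^\delta)^{1-s}\big\}.$$

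**Proof.** Part (i). Each $W_n^\pm$ is a nonnegative $\mathsf P$-martingale with mean one, so the first claim is Ville's maximal inequality. Under a product measure, the probability that an increasing and a decreasing event both occur is at most the product of their probabilities (Harris, 1960). Apply this to $\{\max_{k\le n}W_k^+>x\}$ and $\{\max_{k\le n}W_k^->x\}$, and let $n\to\infty$.

Part (ii). The function $u\mapsto\log L_n^u$ is concave and vanishes at zero. Hence $\log L_n^u\ge(u/\delta)\log L_n^\delta$ for $u\in[(1-s)\delta,\delta]$. This interval has $\nu$-measure at least $s/\Lambda(\delta/2)$. ■

## 4 Maximal Risk

### 4.1 Selection at a Given Distance

With $\gamma$ as in (3), define
$$\lambda^*(d)=g(\theta)-\gamma .$$
We show that this is the best error exponent under absolute expediency.

**Proposition 2** *Let $d\in(0,1)$.*

*(i) Every absolutely expedient rule satisfies $\sum_ne^{n\lambda^*(d)}\,\bar e_n(\sigma,d)=\infty$. In particular $\lambda(\sigma,d)\le\lambda^*(d)$.*

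*(ii) The tuned rule satisfies $\bar e_n(\sigma^d,d)\le(1+2\theta n)\,e^{-n\lambda^*(d)}$ for all $n$.*

*(iii) The efficiency $\lambda^*(d)/g(\theta)$ is at most $3/4$, and it tends to $3/4$ as $d\to0$.*

**Proof.** Write $\lambda^*=\lambda^*(d)$ and $M=\min\{M^+,M^-\}\ge0$. Note that
$$e^{n\lambda^*}L_n^{\pm d}=\exp(\pm\theta S_n-\gamma n). \tag{4}$$
In the appendix we show that (3) implies
$$e^{-z-\theta}\le\mathsf P(M>z)\le2e^{-z}\qquad\text{for all }z\ge0. \tag{5}$$

Part (i). Apply Corollary 1(i) with $w_n=e^{n\lambda^*}$. By (4), $\min\{A^+,A^-\}\ge e^M$. By (5),
$$\mathsf Ee^M=1+\int_0^\infty e^z\,\mathsf P(M>z)\,dz=\infty .$$
So the series diverges. It would converge if $\lambda(\sigma,d)>\lambda^*$.

Part (ii). Let $h$ be the verdict of the tuned rule. If $h<1$ then $M^+=M$, so $\theta S_n-\gamma n\le\min\{M,\theta n\}$. By Proposition 1(ii), (4) and (5),
$$e^{n\lambda^*}\bar e_n(\sigma^d,d)\le\mathsf Ee^{\min\{M,\theta n\}}=1+\int_0^{\theta n}e^z\,\mathsf P(M>z)\,dz\le1+2\theta n .$$

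Part (iii). The function $t\mapsto g(\sqrt t)$ is concave because $\tanh(a)/a$ is decreasing. Hence $g(a/2)\ge g(a)/4$. At $\alpha=1/4$ the first expression in (3) is therefore at least the second, so the solution has $\alpha\le1/4$. It follows that $\gamma\ge g(\theta/2)\ge g(\theta)/4$.

As $\theta\to0$, equation (3) reads $\alpha=(1-2\alpha)^2(1+O(\theta^2))$. The only root of $\alpha=(1-2\alpha)^2$ in $[0,1/2]$ is $1/4$. So $\alpha\to1/4$ and $\gamma/g(\theta)\to1/4$. ■

The loss is caused by sequences that favor one action at first and the other later. Fictitious play simply changes its choice along such a sequence. A verdict has to award the whole sequence once, and is then charged with an error at one of the two dates.

### 4.2 Selection at All Distances

Binomial fictitious play does not depend on $d$. Under absolute expediency different distances compete with each other.

**Proposition 3** *(i) Let $\sigma$ be absolutely expedient and let $\kappa\in(0,1)$. If $\limsup_{d\to0}\lambda(\sigma,d)/g(\theta)\ge\kappa$, then*
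$$\lambda(\sigma,d)\le g(\theta)-\frac{g(\kappa\theta)}\kappa\qquad\text{for every }d\in(0,1).$$

*(ii) Every absolutely expedient rule satisfies $\limsup_{d\to0}\lambda(\sigma,d)/g(\theta)\le1/2$.*

*(iii) For every $d\in(0,1)$ the record rule has exponent*
$$\lambda(\sigma^r,d)=g(\theta)-2g(\theta/2)=-\log\frac{1+\sqrt{1-d^2}}2 ,$$
*and the lower limit that defines it is a limit. Its efficiency tends to $1/2$ as $d\to0$. No absolutely expedient rule that attains the bound in (ii) has a larger exponent at any $d$.*

**Proof.** Part (i). Let $h$ be the verdict from Proposition 1(i). Fix $d=\tanh\theta$, a second distance $d'=\tanh\theta'$, and numbers $a,b,t>0$. For $m\in\mathbb N$ put $T=\lfloor tm\rfloor$.

Let $Q_m$ be the law of independent signs of which the first $m$ have mean $\tanh a$, the next $T$ have mean $-\tanh b$, and the rest are fair. Let $D_m=dQ_m/d\mathsf P$. By the law of large numbers, in $Q_m$-probability,
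$$\tfrac1m\log D_m\to H:=J(a)+tJ(b),\qquad \tfrac1m\log L_m^d\to\theta\tanh a-g(\theta),$$
$$\tfrac1m\log L_{m+T}^{-d'}\to\theta'(t\tanh b-\tanh a)-(1+t)g(\theta').$$
Proposition 1(i) gives
$$\bar e_m(\sigma,d)\ge E_{Q_m}\big[(1-h)L_m^d/D_m\big],\qquad \bar e_{m+T}(\sigma,d')\ge E_{Q_m}\big[hL_{m+T}^{-d'}/D_m\big].$$

One of $E_{Q_m}[1-h]$ and $E_{Q_m}[h]$ is at least $1/2$ for infinitely many $m$. Restrict the corresponding expectation to the event that the three quantities above are close to their limits, whose probability tends to one. It follows that at least one of the following holds:
$$\lambda(\sigma,d)\le g(\theta)-\theta\tanh a+H, \tag{6}$$
$$(1+t)\lambda(\sigma,d')\le(1+t)g(\theta')-\theta'(t\tanh b-\tanh a)+H. \tag{7}$$

Now choose
$$a=\kappa\theta,\qquad b=(1-\kappa)\theta',\qquad t=\frac{2u}{\theta'^2},\qquad\text{where }u>\frac{J(a)}{\kappa(1-\kappa)} .$$
Let $\theta'\to0$ along a sequence on which the lower limit of efficiency is at least $\kappa$. Then $H\to J(a)+u(1-\kappa)^2$. The left side of (7) has lower limit at least $\kappa u$. The right side tends to
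$$u-2u(1-\kappa)+u(1-\kappa)^2+J(a)=\kappa^2u+J(a)<\kappa u.$$
So (7) eventually fails and (6) holds. Take the limit in (6), and then let $u$ decrease to $J(a)/(\kappa(1-\kappa))$. This gives
$$\lambda(\sigma,d)\le g(\theta)-\theta\tanh a+\frac{J(a)}\kappa=g(\theta)-\frac{g(\kappa\theta)}{\kappa}.$$

Part (ii). Suppose that the upper limit is at least some $\kappa\in(1/2,1)$. Dividing the bound in (i) by $g(\theta)$ shows that it is at most $1-\kappa$, a contradiction.

Part (iii). Put $c=g(\theta)-2g(\theta/2)$ and $\delta=\tanh(\theta/2)$. Then
$$L_n^d=e^{-nc}(L_n^\delta)^2,\qquad e^{-c}=\frac{\cosh^2(\theta/2)}{\cosh\theta}=\frac{1+\sqrt{1-d^2}}2 .$$
Since $L_n^\delta\le2^n$, Lemma 1(ii) with $s=1/(2n)$ gives $L_n^\delta\le3n\Lambda(\delta/2)W_n^+$.

Let $h$ be the verdict of the record rule and let $V=\min\{W^+,W^-,2^n\}$. If $h<1$ then $W_n^+\le V$. By Lemma 1(i),
$$\mathsf EV^2\le1+\int_1^{2^n}2x\cdot x^{-2}\,dx=1+2n\log2.$$
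Therefore, for all $n\ge1$,
$$\bar e_n(\sigma^r,d)=\mathsf E[(1-h)L_n^d]\le9n^2\Lambda(\delta/2)^2(1+2n\log2)\,e^{-nc}.$$
So $\lambda(\sigma^r,d)\ge c$, and $c/g(\theta)\to1/2$ as $d\to0$. Part (i) with $\kappa=1/2$ gives the reverse inequality, both for $\sigma^r$ and for any other rule that attains the bound in (ii).

It remains to show that the lower limit is a limit. Repeat the proof of (i) for $\sigma^r$ with $\kappa=1/2$. When (7) fails, $E_{Q_m}[h]\ge1/2$ can hold for only finitely many $m$. So $E_{Q_m}[1-h]\ge1/2$ for all large $m$, and (6) also bounds $\limsup_m-\frac1m\log\bar e_m(\sigma^r,d)$. ■

### 4.3 Regret

Maximal regret is driven by distances that shrink with $n$. For $n\ge16$ let
$$\ell_n=\log\log n,\qquad\phi_n=\sqrt{2\ell_n/n}.$$
Call a set $Z\subseteq\mathbb N$ *negligible* if it has logarithmic density zero, that is, if $\sum_{n\in Z,\,n\le N}1/n=o(\log N)$. The complement of a negligible set is infinite.

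**Proposition 4** *(i) Let $\sigma$ be absolutely expedient, let $\varepsilon\in(0,1)$ and let $\delta_n=(1-\varepsilon)\phi_n$. As $n\to\infty$ outside a negligible set,*
$$E_{P_{\delta_n}}\sigma_n\to\sigma_0\qquad\text{and}\qquad E_{P_{-\delta_n}}\sigma_n\to\sigma_0 .$$
*Consequently $R_n(\sigma)\ge(\frac12-\varepsilon)\phi_n$ outside a negligible set.*

*(ii) The record rule satisfies $R_n(\sigma^r)\le(\frac12+o(1))\phi_n$.*

For comparison, by Hoeffding's inequality the error of binomial fictitious play at distance $\delta_n$ is at most $e^{-n\delta_n^2/2}$, which tends to zero.

**Proof.** Part (i). We first show that the martingale $\sigma_n$ hardly moves during most long stretches of time. Let $a_k=\mathsf E(\sigma_k-\sigma_{k-1})^2$, so that $\sum_ka_k\le1$. Put $m=m(n)=\lfloor n/\ell_n^2\rfloor$ and
$$v_n=\mathsf E(\sigma_n-\sigma_m)^2=\sum_{m<k\le n}a_k .$$
For $n\le N$, the term $a_k$ enters $v_n$ only if $k\le n<k\ell_N^2$. Hence $\sum_{16\le n\le N}v_n/n\le1+2\log\ell_N$.

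Let $Z=\{n\ge16:v_n>(\log n)^{-(1-\varepsilon)}\}$. Then
$$\sum_{n\in Z,\,n\le N}\frac1n\le(\log N)^{1-\varepsilon}(1+2\log\ell_N)=o(\log N),$$
so $Z$ is negligible.

Next we change the measure. Write $\delta=\delta_n$ and fix $\rho$ with $(1-\varepsilon)^2<\rho<1-\varepsilon$. By (2), under $\mathsf P_{n,\delta}$ the variable $\log L_n^\delta$ has mean $((1-\varepsilon)^2+o(1))\ell_n$ and variance at most $2\ell_n$. Thus $\mathsf P_{n,\delta}(L_n^\delta>(\log n)^\rho)\to0$. For $n\notin Z$ we obtain
$$\mathsf E\big[(\sigma_n-\sigma_m)^2L_n^\delta\big]\le(\log n)^\rho v_n+o(1)\to0 .$$

The first $m$ observations carry almost no information. Since $m\delta^2\le2/\ell_n$, the Cauchy–Schwarz inequality gives
$$|E_{P_\delta}\sigma_m-\sigma_0|=\big|\mathsf E[\sigma_m(L_m^\delta-1)]\big|\le\big((1+\delta^2)^m-1\big)^{1/2}\to0.$$
The last two displays prove the claim for $\delta_n$. The proof for $-\delta_n$ is the same. The two error probabilities tend to $1-\sigma_0$ and $\sigma_0$, one of which is at least $1/2$. This gives the bound on regret.

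Part (ii). Fix $\varepsilon>0$ and let $\delta=|\Delta(P)|$. If $\delta\le(1+\varepsilon)\phi_n$, regret is at most $(1+\varepsilon)\phi_n/2$ by Proposition 1(ii).

Now let $(1+\varepsilon)\phi_n<\delta<1$. Choose $s\in(0,1/2]$ with $(1-s)(1+\varepsilon)>1$. By (2) and Chebyshev's inequality, $\log L_n^\delta\ge(1-s)n\delta^2/2$ except with $\mathsf P_{n,\delta}$-probability at most $4/(s^2n\delta^2)$. When this inequality holds, Lemma 1(ii) gives
$$\log W^+\ge(1-s)^2\,\frac{n\delta^2}2-\log\frac{\Lambda(\phi_n/2)}s .$$
The subtracted term is $(1+o(1))\ell_n$, and $\ell_n\le n\delta^2/(2(1+\varepsilon)^2)$. So there are $c>0$ and $n_0$, depending only on $\varepsilon$, such that the right side is at least $cn\delta^2$ for $n\ge n_0$.

As $W^-$ is nonincreasing in each sign, $\mathsf P_{n,\delta}(W^-\ge x)\le\mathsf P(W^-\ge x)\le1/x$. Therefore
$$e_n(\sigma^r,P)\le\mathsf P_{n,\delta}(W^+\le W^-)\le\frac4{s^2n\delta^2}+e^{-cn\delta^2}\le\frac C{n\delta^2},$$
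where $C$ depends only on $\varepsilon$. By continuity this also holds at $\delta=1$. Regret is then at most $C/(n\phi_n)=o(\phi_n)$. Since $\varepsilon$ was arbitrary, the claim follows. ■

## 5 Three and More Actions

Now let payoff vectors lie in $[0,1]^K$, with arbitrary dependence between actions. A rule specifies probability vectors $\sigma_n=(\sigma_{n,1},\dots,\sigma_{n,K})$. It is absolutely expedient if, given any history and any $P$, the conditional expectation of $\sum_i\mu_i\sigma_{n+1,i}$ is at least $\sum_i\mu_i\sigma_{n,i}$. Maximal regret is
$$R_n(\sigma)=\sup_P\Big(\max_i\mu_i-\sum_i\mu_iE_P\sigma_{n,i}\Big).$$

Forecasts of signs no longer suffice, so we use a different rule. It is a replicator dynamic in which two actions trade probability only while their average payoffs are clearly apart. For $t\ge1$ let
$$\eta_t=\frac1{2\sqrt t},\qquad u_t=\ell_{t+16}+2\log\ell_{t+16},\qquad z_t=\sqrt{\frac{2u_t}t}+2\eta_t .$$
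Note that $z_t/\phi_t\to1$ and $\sum_te^{-u_t}/t<\infty$.

Let $D_{ij,t}$ be the average of $y_i-y_j$ over the first $t$ observations, and let $G_{ij,t}=1_{\{|D_{ij,t}|>z_t\}}$. The *threshold replicator* $p$ has $p_0$ and $p_1$ uniform and, for $t\ge1$,
$$p_{t+1,i}=p_{t,i}\Big(1+\eta_t\sum_jp_{t,j}\,G_{ij,t}\,\big(y_i^{t+1}-y_j^{t+1}\big)\Big).$$
The weights sum to one because $G$ is symmetric, and they stay positive because $\eta_t\le1/2$. Without the indicators this is the update studied by Freeman et al. (2020). The logarithmic potential used below is standard for such updates (Cesa-Bianchi et al., 2007).

**Proposition 5** *Fix $K\ge2$.*

*(i) For every absolutely expedient rule and every $\varepsilon>0$, $R_n(\sigma)\ge(1-\frac1K-\varepsilon)\phi_n$ outside a negligible set.*

*(ii) The threshold replicator is absolutely expedient and satisfies $R_n(p)\le(1-\frac1K+o(1))\phi_n$.*

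*Hence the minimum of $\limsup_nR_n(\sigma)/\phi_n$ over absolutely expedient rules is $1-1/K$.*

**Proof.** Part (i). Pick $i$ with $\sigma_{0,i}\le1/K$. Consider only payoff vectors in which all actions other than $i$ pay the same. On these, $\sigma_{n,i}$ is an absolutely expedient rule for two actions. Apply Proposition 4(i) with $i$ as the better action. Outside a negligible set, regret is $\delta_n(1-\sigma_{0,i}+o(1))$.

Part (ii). The conditional expected change in payoff is
$$\eta_t\sum_{i<j}p_{t,i}\,p_{t,j}\,G_{ij,t}\,(\mu_i-\mu_j)^2\ge0,$$
so the rule is absolutely expedient.

Fix $P$, let action 1 be a best action, and put $\Delta_j=\mu_1-\mu_j\ge0$. Regret $r_t=E\sum_jp_{t,j}\Delta_j$ is nonincreasing in $t$. Also $p_{t,1}$ is a submartingale, so $Ep_{t,1}\ge1/K$. Define
$$O_t=\sum_{j:\,\Delta_j>2\eta_t}p_{t,j}\,G_{1j,t}\,\Delta_j .$$

Use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and bound the square by Jensen's inequality. This gives
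$$E\Big[\log\frac{p_{t+1,1}}{p_{t,1}}\,\Big|\,y^{1,t}\Big]\ge\eta_t\sum_jp_{t,j}G_{1j,t}(\Delta_j-\eta_t)\ge\frac{\eta_t}2O_t-\eta_t^2\sum_{j:\,\Delta_j\le2\eta_t}G_{1j,t}.$$
If $\Delta_j\le2\eta_t$, then $G_{1j,t}=1$ requires $|D_{1j,t}-\Delta_j|>\sqrt{2u_t/t}$. By Hoeffding's inequality this has probability at most $2e^{-u_t}$. Take expectations, sum over $t$ and use $p_{t,1}\le1$ to obtain
$$\sum_{t\ge1}\eta_t\,EO_t\le B:=2\log K+K\sum_{t\ge1}\frac{e^{-u_t}}t<\infty. \tag{8}$$
The constant $B$ does not depend on $P$.

If $G_{1j,t}=0$ or $\Delta_j\le2\eta_t$, then $\Delta_j\le z_t+|D_{1j,t}-\Delta_j|$. All other actions are counted in $O_t$. Since $E|D_{1j,t}-\Delta_j|\le1/\sqrt t$ and $E(1-p_{t,1})\le1-1/K$,
$$r_t\le EO_t+\Big(1-\frac1K\Big)z_t+\frac K{\sqrt t}. \tag{9}$$

Fix $\varepsilon\in(0,1)$. There are at least $\varepsilon n$ integers $t$ in $[(1-\varepsilon)n,n]$, and each has $\eta_t\ge1/(2\sqrt n)$. By (8), one of them has $EO_t\le2B/(\varepsilon\sqrt n)$. For this $t$ we have $r_n\le r_t$. So (9) yields, uniformly in $P$,
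$$r_n\le\Big(1-\frac1K+o(1)\Big)\frac{\phi_n}{\sqrt{1-\varepsilon}}.$$
Let $\varepsilon\to0$. ■

## 6 Conclusion

With two actions and observable foregone payoffs, improvement in ex-ante terms is free, as Schlag (2007) has shown. Improvement after every history is free at one chosen sample size. When all sample sizes matter, it costs at least a quarter of the error exponent. When all distances matter as well, it costs half of the exponent in the limit of small distances. It also multiplies maximal regret by a factor of order $\sqrt{\log\log n}$ at almost all sample sizes.

These losses cannot be blamed on short memory or on a badly chosen step size. They arise because an absolutely expedient rule is a martingale when the actions are equally good, and a bounded martingale must eventually settle.

We have not determined the best error exponents for three or more actions. When only the chosen payoff is observed, our impossibility results remain valid, but we do not claim that they are tight.

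## A Records in Both Directions

We prove (5). Fix $z\ge0$ and let $\tau$ be the first $n$ with $\theta S_n-\gamma n>z$. On $\{\tau<\infty\}$,
$$z<\theta S_\tau-\gamma\tau\le z+\theta. \tag{10}$$

We use Wald's change of measure. Let $a>0$ be such that $r:=g(a\theta)-a\gamma\ge0$. If all signs have mean $\tanh(a\theta)$, then the walk $\theta S_n-\gamma n$ has drift
$$\theta\tanh(a\theta)-\gamma=\frac{J(a\theta)+r}a>0,$$
so $\tau$ is finite almost surely. Writing the probabilities of the events $\{\tau=n\}$ in terms of $\mathsf P$ and summing gives
$$1=\mathsf E\big[e^{a\theta S_\tau-\tau g(a\theta)};\tau<\infty\big]=\mathsf E\big[e^{a(\theta S_\tau-\gamma\tau)}e^{-r\tau};\tau<\infty\big].$$
By (10),
$$e^{-a(z+\theta)}\le\mathsf E[e^{-r\tau};\tau<\infty]\le e^{-az}.$$

We apply this twice. By (3), the choice $a=\alpha$ has $r=0$. Since $M^+$ and $M^-$ have the same law, the function $\psi(w)=\mathsf P(M^->w)$ satisfies
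$$e^{-\alpha(w+\theta)}\le\psi(w)\le e^{-\alpha w}\qquad\text{for all }w\ge0. \tag{11}$$
Again by (3), the choice $a=1-2\alpha$ has $r=2\alpha\gamma$. So
$$e^{-(1-2\alpha)(z+\theta)}\le\mathsf E[e^{-2\alpha\gamma\tau};\tau<\infty]\le e^{-(1-2\alpha)z}. \tag{12}$$

Let $q$ be the probability that $\tau<\infty$ and that $-\theta S_n-\gamma n>z$ for some $n>\tau$. By the strong Markov property,
$$q=\mathsf E\big[\psi(z+\theta S_\tau+\gamma\tau);\tau<\infty\big].$$
By (10) the argument of $\psi$ lies between $2z+2\gamma\tau$ and $2z+\theta+2\gamma\tau$. Combining (11) and (12),
$$e^{-z-\theta}=e^{-2\alpha(z+\theta)}e^{-(1-2\alpha)(z+\theta)}\le q\le e^{-2\alpha z}e^{-(1-2\alpha)z}=e^{-z}.$$

The event $\{M>z\}$ occurs exactly when both walks $\pm\theta S_n-\gamma n$ exceed $z$ at some time. They cannot do so simultaneously, as their sum is $-2\gamma n\le0$. So one of them does so first, and by symmetry $q\le\mathsf P(M>z)\le2q$. This proves (5). ■

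## References

[1] Börgers, T., A.J. Morales and R. Sarin (2004), "Expedient and Monotone Learning Rules," *Econometrica* **72**, 383–405.

[2] Cesa-Bianchi, N., Y. Mansour and G. Stoltz (2007), "Improved Second-Order Bounds for Prediction with Expert Advice," *Mach. Learning* **66**, 321–352.

[3] Chernoff, H. (1952), "A Measure of Asymptotic Efficiency for Tests of a Hypothesis Based on the Sum of Observations," *Ann. Math. Stat.* **23**, 493–507.

[4] Corenflos, A. (2026), *An Iterated-Logarithm Price of Anytime Validity for Log-Optimal E-Processes*, arXiv:2611.11874.

[5] Farrell, R.H. (1964), "Asymptotic Behavior of Expected Sample Size in Certain One Sided Tests," *Ann. Math. Stat.* **35**, 36–72.

[6] Forré, P. (2026), *The Type-II Error of Test Supermartingales: e-Power versus the Chernoff-Stein Exponent*, arXiv:2609.27765.

[7] Freeman, R., D. Pennock, C. Podimata and J. Wortman Vaughan (2020), "No-Regret and Incentive-Compatible Online Learning," *Proc. 37th Int. Conf. Mach. Learning*.

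[8] Harris, T.E. (1960), "A Lower Bound for the Critical Probability in a Certain Percolation Process," *Proc. Cambridge Phil. Soc.* **56**, 13–20.

[9] Koning, N.W. and S. van Meer (2025), *Anytime Validity is Free: Inducing Sequential Tests*, arXiv:2501.03982.

[10] Lakshmivarahan, S. and M.A.L. Thathachar (1973), "Absolutely Expedient Learning Algorithms for Stochastic Automata," *IEEE Trans. Syst. Man Cybern.* **SMC-3**, 281–286.

[11] Lamberton, D. and G. Pagès (2008), "How Fast Is the Bandit?" *Stoch. Anal. Appl.* **26**, 603–623.

[12] Lan, K.K.G., R. Simon and M. Halperin (1982), "Stochastically Curtailed Tests in Long-Term Clinical Trials," *Sequential Anal.* **1**, 207–219.

[13] Oyarzun, C. and J. Ruf (2014), "Convergence in Models with Bounded Expected Relative Hazard Rates," *J. Econ. Theory* **154**, 229–244.

[14] Robbins, H. (1970), "Statistical Methods Related to the Law of the Iterated Logarithm," *Ann. Math. Stat.* **41**, 1397–1409.

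[15] Schlag, K.H. (2007), *Distribution-Free Learning*, European University Institute Working Paper ECO 2007/1.
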